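# The Optimal Rationality Ratio of Learning Algorithms under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The *rationality ratio* of a learning algorithm, introduced by Bajaj, Das, Vorobeychik, and Gupta, is the factor by which an agent can raise its payoff in an unknown repeated game by abandoning the algorithm. We ask how small this factor can be made when several agents may deviate together and each of them must gain. For $N\ge 3$ agents under perfect monitoring, we show that the answer is exactly $(N+1)/2$, and that coalitions of at most two agents already force this value. The obstacle is that the remaining agents cannot secretly coordinate a punishment. We therefore allow a network of private channels, and determine the optimal ratio for every network and every family of possible coalitions. It equals the worst-case gap between fractional packings of coalitions and families of coalitions that neither intersect nor disconnect one another. Against arbitrary coalitions, the optimal ratio is about $N/2$ on a ring, $\Theta(N^{d/(2d-1)})$ on a $d$-dimensional grid, and $(1-o(1))\sqrt N$ on the complete network. Three channels per agent suffice for order $\sqrt N$.

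## 1. Introduction

Self-interested agents that learn while they interact are commonly modeled as playing a repeated game whose payoffs they do not initially know. Procedures such as fictitious play (Brown, 1951) and regret matching (Hart & Mas-Colell, 2000) have good properties when every agent runs them. Whether an agent would want to run them is a separate matter, which Brafman & Tennenholtz (2002) formalized by requiring the algorithms themselves to be in equilibrium.

Bajaj et al. (2024) made this requirement quantitative. They call an algorithm *$c$-rational* if, in any game with positive payoffs, a deviating agent earns at most $c$ times its self-play payoff. They showed that fictitious play and regret matching fail this test for every $c$, and gave two-agent variants that are $1$-rational under a minimax condition. They left collusion among more agents for future work.

Under collusion one cannot hope for $c=1$, since a repeated game need not have a strong equilibrium (Aumann, 1959; 1961). The rationality ratio suggests a finer question: *what is the smallest factor to which a learning algorithm can hold every coalition, and what determines it?*

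We answer this question exactly. In the model of Bajaj et al. with $N\ge3$ agents, the optimal ratio is $(N+1)/2$. We then let the agents exchange private messages along the edges of a network. Say that two coalitions *conflict* if they overlap, or if deleting one from the network disconnects the members of the other. We prove that the optimal ratio is a packing gap $\rho$ of this conflict relation. One algorithm attains $\rho$ in all games without knowing the payoffs, and no algorithm does better even if it knows them. Finally, we evaluate $\rho$ on several networks.

The closest earlier results concern cooperative games with transferable utility. Bachrach et al. (2009) proved that a superadditive game has a $\sqrt N$-approximate core, and that this is asymptotically tight. Meir et al. (2013) and Bousquet et al. (2015) bounded the underlying integrality gap when coalitions must be connected in a graph. In these works the worth of a coalition is given, and disjoint coalitions can always collect their worths simultaneously. In a repeated game this can fail, because what a coalition can obtain depends on how well the others can coordinate against it. Our formula measures the failure. When no coalition disconnects another, it extends their bounds to unknown repeated games without transfers.

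The value of secret correlation against one opponent was studied by von Stengel & Koller (1997) and Basilico et al. (2017), and our lower bound builds on this phenomenon. Our upper bound combines the theorem of Scarf (1967), in the fractional form used by Aharoni & Fleiner (2003), with the rounding principle of Carr & Vempala (2002). Other treatments of coalitions measure their average gain in one-shot games (Liu et al., 2026) or consider blocking one period at a time (Ali & Liu, 2019).

Section 2 sets up the model. Section 3 gives the lower bound and Section 4 gives two optimal algorithms. Section 5 evaluates the ratio on specific networks, and Section 6 lists open problems. Proofs are in the Appendix.

## 2. Model and Definitions

A *stage game* $\mathcal G$ has agents $[N]=\{1,\dots,N\}$ with $N\ge2$, finite action sets $A_i$, and payoffs $R_i:A\to(0,\infty)$, where $A=\prod_iA_i$. We write $A_S$ and $A_{-S}$ for the joint actions of $S\subseteq[N]$ and of its complement, and $\Delta(X)$ for the distributions on $X$. Payoffs extend linearly to distributions, and $R=(R_1,\dots,R_N)$. Let $M$ denote the largest payoff.

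The game is played at times $t=1,2,\dots$. The agents know their indices and the action sets, but neither the payoffs nor a bound on them. Monitoring is *perfect*: after time $t$, everyone sees the profile $a^t$ and the vector $R(a^t)$.

A *network* $\Lambda$ is a publicly known graph on $[N]$. Before each time there are $N$ rounds of communication, in which each agent may send a finite private message to each neighbor. Every agent has an independent private random seed. An *algorithm* $\mathcal A$ specifies each agent's messages and actions as functions of its seed and its observations. The network with no edges gives the $N$-agent version of the model of Bajaj et al. As in their work, the *value* of agent $i$ is
$$U_i=\liminf_{T\to\infty}\bar R_i^T,\qquad \bar R_i^T=\frac1T\sum_{t=1}^T\mathbb E[R_i(a^t)].$$

Let $\mathcal H$ be a publicly known family of nonempty subsets of $[N]$ that contains all singletons. Its members are the *coalitions* that might form. We write $\mathcal H_k$ for the family of all nonempty sets of at most $k$ agents. A *deviation* $\mathcal A'$ of $S$ is any randomized rule that sees everything the members of $S$ see and chooses their messages and actions. It may depend on the game. The other agents follow $\mathcal A$ and are not told $S$. In particular, a member of $S$ may appear to comply while leaking its messages.

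**Definition 2.1 (Rationality Ratio under Collusion).** Let $U_i(\mathcal A)$ be the value in self-play, and $U_i(\mathcal A',\mathcal A)$ the value when $S$ deviates to $\mathcal A'$. Put
$$s_S(\mathcal A',\mathcal A)=\min_{i\in S}\frac{U_i(\mathcal A',\mathcal A)}{U_i(\mathcal A)}.$$
The algorithm is *$c$-rational against $\mathcal H$* if $s_S(\mathcal A',\mathcal A)\le c$ for every game, every $S\in\mathcal H$, and every $\mathcal A'$. The *optimal ratio* $c^*(\mathcal H,\Lambda)$ is the infimum of the $c$ for which such an algorithm exists.

For $\mathcal H_1$ this is the definition of Bajaj et al. The minimum expresses that every colluder must profit, as in the minimum improvement ratio of Feldman & Tamir (2009).

**Definition 2.2 (Conflict Gap).** A coalition $S$ *separates* a coalition $Q$ if they are disjoint and $Q$ meets at least two components of $\Lambda-S$. Two distinct coalitions *conflict* if they intersect or if one separates the other.

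For weights $w\in\mathbb R_{\ge0}^{\mathcal H}$, let $\alpha(w)$ be the largest total weight of a conflict-free subfamily of $\mathcal H$. A *fractional packing* is a vector $\delta\in\mathbb R^{\mathcal H}_{\ge0}$ with $\sum_{S\ni i}\delta_S\le1$ for every agent $i$. The *conflict gap* is
$$\rho(\mathcal H,\Lambda)=\max_{w\ne0,\ \delta}\ \frac{\sum_{S}\delta_Sw_S}{\alpha(w)},\tag{1}$$
where $\delta$ ranges over fractional packings.

The maximum exists by homogeneity and compactness, and $\rho\ge1$. Taking $w$ to be the indicator of the support of $\delta$ shows that
$$\rho\ge\sum_S\delta_S\quad\text{if the coalitions with }\delta_S>0\text{ conflict pairwise.}\tag{2}$$

## 3. Irrationality under Collusion

An algorithm that settles on dominant actions, as fictitious play and regret matching do, has no finite ratio against pairs. It suffices to take a prisoner's dilemma in which mutual defection pays $1$ and mutual cooperation pays $c+1$. Our first result applies to all algorithms.

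**Theorem 3.1.** *For every $c<\rho(\mathcal H,\Lambda)$ there is a game in which every algorithm $\mathcal A$, even one designed for that game, admits a coalition $S\in\mathcal H$ and a deviation $\mathcal A'$ with $s_S(\mathcal A',\mathcal A)>c$. The deviation uses no communication and no shared randomness.*

The idea is visible with three agents and no channels. Agents 2 and 3 each announce one of $L^2$ passwords, while agent 1 announces a list of $L$ passwords. The pair wins a unit prize if its passwords agree and are not listed. Otherwise agent 1 wins it.

A deviating pair can choose a password that agent 1 is unlikely to list. A deviating agent 1 can list the likeliest passwords of agent 2, and independent agents rarely agree on any other. Each side can therefore take almost the whole prize, although one of them receives at most half of it in self-play. The proof runs a contest for every conflict at once.

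**Corollary 3.2.** *If $N\ge3$ and there are no channels, then $c^*(\mathcal H_2,\Lambda)\ge(N+1)/2$.*

## 4. Rational Learning Algorithms

We present two algorithms. The first is optimal when there are no channels and has a guarantee at every horizon. The second is optimal for all $\mathcal H$ and $\Lambda$. Both use the phase structure of Brafman & Tennenholtz (2002) and Bajaj et al. (2024). All ties are broken by fixed common rules.

**Exploration Sub-Phase:** The agents play the $|A|$ profiles in lexicographic order, which reveals the game to everyone.

**Exploitation Sub-Phase:** The agents compute a target $\mu\in\Delta(A)$. At the $n$th step of this sub-phase, they play a profile $a$ that maximizes $n\mu(a)$ minus the number of its earlier plays in the sub-phase.

These deficits sum to $1$, so the chosen deficit is positive. Hence each profile $a$ is played at most $n\mu(a)+1$ times in $n$ steps. The counts sum to $n$, so the frequencies converge to $\mu$ and
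$$U_i(\mathcal A)=R_i(\mu).$$

**Punishment Phase:** Self-play produces a deterministic schedule $\sigma^1,\sigma^2,\dots$. Let $\tau\le\infty$ be the first time at which $a^\tau\ne\sigma^\tau$. Everyone observes this event, and punishment runs at all times $t>\tau$.

The two algorithms differ in the target and in the punishment.

### 4.1. Rational Nash Product

Let $c=(N+1)/2$. Let $F=\{R(\mu):\mu\in\Delta(A)\}$, and let $v\in F$ be the payoff vector of a mixed Nash equilibrium of the stage game. Define
$$u=\arg\max\Big\{\sum_i\log z_i:\ z\in F,\ z\ge v/c\Big\}.\tag{3}$$
Maximizing the Nash product is a familiar way to limit the gains of groups (see Fain et al., 2016). The constraint takes care of single agents.

**Lemma 4.1.** *No $z\in F$ satisfies $z_i>cu_i$ for two different agents $i$.*

Thus only lone deviators need to be punished. For them we fill unknown payoffs with zeros, following Bajaj et al.

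> **Algorithm 1: Rational Nash Product (R-NP)**
>
> 1. Explore, then exploit a target $\mu$ with $R(\mu)=u$, where $u$ is given by (3).
> 2. If $\tau<\infty$, let $i$ be the least index with $a_i^\tau\ne\sigma_i^\tau$.
> 3. At each time $t>\tau$, let $\tilde R_i^t$ equal $R_i$ on the profiles played so far and $0$ elsewhere. The agents other than $i$ play independent mixed actions $y$ that minimize $\max_{a_i}\tilde R_i^t(a_i,y)$. Agent $i$ plays its first action.

**Theorem 4.2.** *Let $\mathcal A$ be R-NP. For every game, nonempty $S\subseteq[N]$, deviation of $S$, and horizon $T$, some $i\in S$ satisfies*
$$\bar R_i^T\le\frac{N+1}{2}\,U_i(\mathcal A)+\frac{4M|A|}{T}.$$
*R-NP is $(N+1)/2$-rational against all coalitions. Consequently, without channels and for $N\ge3$,*
$$c^*(\mathcal H_k,\Lambda)=\frac{N+1}{2}\qquad\text{for every }2\le k\le N.$$

### 4.2. Rational Fractional Core

With channels, each component of $\Lambda-S$ can agree on a random joint action that $S$ does not see. Let $Y_S$ be the compact set of distributions on $A_{-S}$ under which the joint actions of these components are mutually independent. For $S=[N]$, it is a single point.

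**Definition 4.3 (Surplus).** The *surplus* of $S$ over $z\in\mathbb R^N$ is
$$g_S(z)=\min_{y\in Y_S}\ \max_{x\in\Delta(A_S)}\ \min_{i\in S}\ \big(R_i(x,y)-z_i\big).$$

If $g_S(z)\le0$, the outsiders can prevent the members of $S$ from all exceeding $z$. The next lemma is an approximate existence theorem for the $\beta$-core of Aumann (1961), with punishments restricted by the network.

**Lemma 4.4.** *Let $\rho=\rho(\mathcal H,\Lambda)$. Every game has a distribution $\mu\in\Delta(A)$ with $g_S(\rho R(\mu))\le0$ for all $S\in\mathcal H$.*

The punishers do not know $S$, and they may never learn the whole game. They therefore try all punishments on a fixed calendar. For $\ell\ge2$, *block* $\ell$ consists of the times $(\ell-1)!<t\le\ell!$. Fix a sequence $(S_\ell,y_\ell)_{\ell\ge2}$ that lists, infinitely often, every pair $(S,y)$ with $S\in\mathcal H$ and $y\in Y_S$ rational. This sequence does not depend on the payoffs.

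> **Algorithm 2: Rational Fractional Core (R-FC)**
>
> 1. Explore, then exploit a target $\mu$ given by Lemma 4.4.
> 2. At each time $t>\tau$, let $\ell$ be the current block. In each component $C$ of $\Lambda-S_\ell$, the agent of least index draws a fresh sample $a_C$ from the marginal of $y_\ell$.
> 3. The sample is forwarded along a fixed spanning tree of $C$, and the members of $C$ play it. No other messages are sent or read.
> 4. Members of $S_\ell$, and agents left without a valid sample, play their first action.

**Theorem 4.5.** *R-FC is $\rho(\mathcal H,\Lambda)$-rational against $\mathcal H$. Consequently, for every family of coalitions and every network, the optimal ratio is attained and*
$$c^*(\mathcal H,\Lambda)=\rho(\mathcal H,\Lambda).$$

This upper bound relies on the lower limit in the definition of value. Unlike Theorem 4.2, it does not give a bound at every horizon.

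## 5. Results for Specific Networks

Theorem 4.5 reduces the comparison of networks to combinatorics. For $\kappa>0$ and $0<\theta\le1$, call $\Lambda$ *$(\kappa,\theta)$-expanding* if every set $X$ of at most $N/2$ agents has at least $\kappa|X|^\theta$ neighbors outside $X$. The case $\theta=1$ is that of expanders. For a fixed $\kappa>0$, there are arbitrarily large expanders of degree three (see Hoory et al., 2006).

**Theorem 5.1.** *Against arbitrary coalitions, $c^*=c^*(\mathcal H_N,\Lambda)$ satisfies the following.*

1. *On every network, $(1-o(1))\sqrt N\le c^*\le(N+1)/2$.*
2. *On the complete network, $c^*\le\sqrt N$. On a star, $c^*\le\sqrt N+1$.*
3. *On $(\kappa,\theta)$-expanding networks with $\kappa,\theta$ fixed, $c^*=O(N^{1/(1+\theta)})$.*
4. *On the grid $[n]^d$ with $N=n^d$ and $d\ge2$ fixed, $c^*=\Theta(N^{d/(2d-1)})$.*

For small coalitions, the effect of the network is more abrupt.

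**Theorem 5.2.** *Let $k\ge2$.*

1. *If $\Lambda$ is $(k+1)$-connected, then $c^*(\mathcal H_k,\Lambda)\le k-1+1/k$. Equality holds if $N\ge k^2-k+1$ and either $k=2$ or $k-1$ is a prime power.*
2. *On a ring with $N\ge4$ agents, $c^*(\mathcal H_2,\Lambda)\ge\lfloor N/2\rfloor$.*

The optimal ratio against pairs is thus about $N/2$ on the ring, which is $2$-connected, and exactly $3/2$ on every $3$-connected network. Table 1 collects the results. Its $O(1)$ entries are proved in Appendix G.

| Network | At most two colluders | Arbitrary coalitions |
|---|---|---|
| No channels | $(N+1)/2$ | $(N+1)/2$ |
| Ring | $N/2+O(1)$ | $N/2+O(1)$ |
| Grid of dimension $d\ge2$ | $O(1)$ | $\Theta(N^{d/(2d-1)})$ |
| Expander | $O(1)$ | $\Theta(\sqrt N)$ |
| Complete | $3/2$ | $(1-o(1))\sqrt N$ |

*Table 1. The optimal rationality ratio for $N\ge4$.*

## 6. Conclusion

We determined the best rationality ratio that a learning algorithm can guarantee against collusion. It is $(N+1)/2$ for $N\ge3$ agents without private channels, and it is the conflict gap in general. Ignorance of the payoffs does not increase the worst-case ratio.

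Three questions remain open. We do not know whether the conflict gap can be achieved on every network with a guarantee at all large horizons. The games in Theorem 3.1 have large action sets, and the optimal ratio for a fixed number of actions is undetermined. Finally, Lemma 4.4 uses fixed point theorems, and we do not provide an efficient way to compute its target.

## 7. Impact Statement

The results are theoretical. They indicate that private communication among learning agents, often regarded as an aid to collusion, can also reduce what colluders gain in the worst case.

## A. Proof of Theorem 3.1

Let $w,\delta$ attain the maximum in (1), scaled so that $\alpha(w)=1$. Choose an integer $L>|\mathcal H|$ and $\eta>0$ such that
$$\Big(1-\frac{|\mathcal H|}{L}\Big)\frac{\rho}{1+N\eta}>c.\tag{4}$$

**The game.** There is one *contest* for each unordered conflicting pair $\{S,Q\}$.

- If the two coalitions intersect, a fixed common member chooses the winner.
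- Otherwise, label them so that $S$ separates $Q$. Fix a *guard* in $S$, and two agents $j,j'\in Q$ in different components of $\Lambda-S$. Agents $j$ and $j'$ each choose a password in $[L^2]$, and the guard chooses a set of $L$ passwords. Coalition $Q$ wins if the two passwords agree and lie outside this set. Otherwise $S$ wins.

In addition, a fixed member of each $S\in\mathcal H$ names a recipient in $S$. An agent's action is the tuple of all choices assigned to it. A coalition *succeeds* if it wins all of its contests. Define
$$R_i(a)=\eta+\sum_{S\in\mathcal H}w_S\,\mathbf 1\{S\text{ succeeds and names }i\}.$$
The successful coalitions form a conflict-free family, so $\sum_iR_i(a)\le1+N\eta$ for every $a$.

**The coalition.** Fix $\mathcal A$. Put $u_i=U_i(\mathcal A)>0$ and $u(S)=\sum_{i\in S}u_i$. A sum of lower limits is at most the lower limit of the sum. Therefore
$$\sum_S\delta_Su(S)\le\sum_iu_i\le1+N\eta.$$
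Since $\sum_S\delta_Sw_S=\rho$, some $S\in\mathcal H$ satisfies
$$\frac{w_S}{u(S)}\ge\frac{\rho}{1+N\eta}.\tag{5}$$

**The deviation.** The members of $S$ send no messages and ignore those they receive. We define their actions by induction on $t$. Let $H$ be a history of action profiles before time $t$ that has positive probability. The conditional law of $a^t_{-S}$ given $H$ is determined by $\mathcal A$ and by the part of the deviation already defined.

Under this law, the components of $\Lambda-S$ act independently. Indeed, since $S$ is silent and the game is fixed, the actions of a component are functions of its own seeds and the preceding action profiles. The same holds for $S$. The event that $H$ occurs is therefore an intersection of events, one for each component and one for $S$, each depending only on the seeds of that group. Conditioning on such an event preserves the independence of the groups' seeds.

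Given $H$, the coalition plays each of its contests as follows. All probabilities are conditional on $H$.

1. If a common member decides the contest, it chooses $S$.
2. If $S$ supplies the passwords, the guard is outside $S$. It lists $L$ of the $L^2$ passwords, so some password is listed with probability at most $1/L$. Both designated members announce the least such password.
3. If $S$ supplies the guard, let $\pi$ and $\pi'$ be the laws of the passwords of $j$ and $j'$. These passwords are independent. The guard lists the $L$ likeliest passwords under $\pi$. Every unlisted password $m$ has $\pi(m)\le1/L$, so $S$ loses with probability
$$\sum_{m\text{ unlisted}}\pi(m)\pi'(m)\le\frac1L.$$

By the union bound, $S$ succeeds with probability at least $1-|\mathcal H|/L$. The member who names the recipient uses fresh private randomness and names $i\in S$ with probability $u_i/u(S)$. Hence, for every $t$ and every $i\in S$,
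$$\mathbb E[R_i(a^t)]\ge\Big(1-\frac{|\mathcal H|}{L}\Big)\frac{w_S}{u(S)}\,u_i.$$
Together with (4) and (5), this gives $s_S(\mathcal A',\mathcal A)>c$. ∎

## B. Proof of Corollary 3.2

Without channels, a coalition separates every pair disjoint from it. Thus the singleton $\{1\}$ and the pairs in $\{2,\dots,N\}$ conflict pairwise. Set $\delta_{\{1\}}=1$, and set $\delta_S=1/(N-2)$ for each of these pairs. This is a fractional packing, and (2) gives
$$\rho\ge1+\frac{1}{N-2}\binom{N-1}{2}=\frac{N+1}{2}.$$
The claim follows from Theorem 3.1. ∎

## C. Proof of Lemma 4.1

The feasible region of (3) is compact and convex, contains $v$, and lies in the positive orthant. Thus $u$ exists, and first-order optimality gives
$$\sum_i z'_i/u_i\le N\qquad\text{for all }z'\in F\text{ with }z'\ge v/c.\tag{6}$$
Suppose that $z\in F$ exceeds $cu$ in two coordinates. Then $\sum_iz_i/u_i>2c=N+1$.

**Case 1:** $u_i>v_i/c$ for all $i$. For small $\epsilon>0$, the point $z'=(1-\epsilon)u+\epsilon z$ is feasible and violates (6).

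**Case 2:** $u_j=v_j/c$ for some $j$. The point $z'=v/c+(1-1/c)z$ belongs to $F$ and satisfies $z'\ge v/c$. However,
$$\sum_i\frac{z'_i}{u_i}>\frac{v_j}{cu_j}+\Big(1-\frac1c\Big)2c=2c-1=N,$$
which again violates (6). ∎

## D. Proof of Theorem 4.2

Recall that $U_i(\mathcal A)=u_i$. Suppose first that $|S|\ge2$. Under any deviation, $(\bar R_i^T)_{i\in[N]}$ lies in $F$. By Lemma 4.1, for every $T$ some member of $S$ has $\bar R_i^T\le cu_i$. In particular, the members cannot all have $\liminf_T\bar R_i^T>cu_i$.

Now let $S=\{i\}$, so that only agent $i$ can be punished. Exploration lasts $|A|$ steps, and exploitation plays each profile $a$ at most $n\mu(a)+1$ times in $n$ steps. Hence, for every $s\ge0$,
$$\sum_{t\le s}R_i(\sigma^t)\le su_i+2M|A|.\tag{7}$$

At a time $t>\tau$, the punishers could play their parts of the Nash equilibrium that defines $v$. Since $\tilde R_i^t\le R_i$, the minimum in step 3 is at most $v_i\le cu_i$. The conditional expectation of $\tilde R_i^t(a^t)$ given the past is therefore at most $cu_i$. Moreover, $R_i(a^t)-\tilde R_i^t(a^t)$ is at most $M$, and it is nonzero only when $a^t$ is played for the first time. These differences sum to at most $M|A|$.

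Apply (7) with $s=\min(\tau-1,T)$, and bound the payoff at time $\tau$ by $M$. This yields
$$T\bar R_i^T\le\mathbb E\big[u_i\min(\tau-1,T)+cu_i(T-\tau)^+\big]+3M|A|+M\le Tcu_i+4M|A|.$$
This proves the bound at every horizon, and hence $c$-rationality. The last assertion follows from Corollary 3.2, since $\mathcal H_2\subseteq\mathcal H_k$. ∎

## E. Proof of Lemma 4.4

We use the following published result.

**Theorem E.1 (KKMS theorem; Shapley, 1973).** *For each nonempty $S\subseteq[N]$, let $C_S$ be a closed, possibly empty, subset of $\Delta([N])$. Suppose that every $p\in\Delta([N])$ lies in some $C_S$ with $S\subseteq\operatorname{supp}(p)$. Then there are a point $p$ and weights $\delta_S\ge0$ such that $\sum_{S\ni i}\delta_S=1$ for all $i$, and $p\in C_S$ whenever $\delta_S>0$.*

Each $g_S$ is continuous and nonincreasing, and $g_S(z+r\mathbf 1)=g_S(z)-r$ for real $r$. Step 1 below is Shapley's derivation of Scarf's theorem, written for our setting.

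**Step 1: There are $z\in(0,\infty)^N$ and $\delta\in\mathbb R^{\mathcal H}_{\ge0}$ such that**
$$\sum_{S\ni i}\delta_S=1\ \text{ for all }i,\qquad g_S(z)\le0\ \text{ for all }S\in\mathcal H,\qquad g_S(z)=0\ \text{ if }\delta_S>0.\tag{8}$$

For $p\in\Delta([N])$, define
$$r(p)=\max_{S\in\mathcal H}g_S(-NMp),\qquad z(p)=r(p)\mathbf 1-NMp.$$
Then $z(p)$ is continuous in $p$, and $\max_{S\in\mathcal H}g_S(z(p))=0$. Let $C_S=\{p:g_S(z(p))=0\}$ for $S\in\mathcal H$, and let $C_S$ be empty otherwise. These closed sets cover the simplex.

Since $\{j\}\in\mathcal H$, we have $g_{\{j\}}(z(p))\le0$, so $z_j(p)\ge\min_aR_j(a)>0$ for every $j$. Choosing $j$ with $p_j\ge1/N$ shows that $r(p)>M$. If $p\in C_S$ and $i\in S$, then $0=g_S(z(p))\le M-z_i(p)$. Therefore $NMp_i=r(p)-z_i(p)>0$, and so $S\subseteq\operatorname{supp}(p)$. Theorem E.1 now provides $p$ and $\delta$, and $z=z(p)$ satisfies (8).

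Let $\mathcal H^+$ be the support of $\delta$.

**Step 2: For every conflict-free $\mathcal I\subseteq\mathcal H^+$, some $\mu_{\mathcal I}\in\Delta(A)$ satisfies $R_i(\mu_{\mathcal I})\ge z_i$ for all $i\in\bigcup\mathcal I$.**

The coalitions in $\mathcal I$ are disjoint. Fix pure actions for the agents outside their union. For $x=(x_S)_{S\in\mathcal I}\in\prod_{S\in\mathcal I}\Delta(A_S)$, let $y_S(x)$ be the product of these pure actions and the distributions $x_Q$ with $Q\ne S$.

Since $S$ separates no other $Q\in\mathcal I$, each such $Q$ lies in a single component of $\Lambda-S$. Hence $y_S(x)\in Y_S$. As $g_S(z)=0$, the set
$$\Phi_S(x)=\{x'\in\Delta(A_S):R_i(x',y_S(x))\ge z_i\text{ for all }i\in S\}$$
is nonempty. It is convex, and $\Phi_S$ has a closed graph. By Kakutani's theorem, $\prod_{S\in\mathcal I}\Phi_S$ has a fixed point. The product of its coordinates and the fixed pure actions is the required $\mu_{\mathcal I}$.

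**Step 3: There is a random conflict-free $\mathcal I\subseteq\mathcal H^+$ with $\Pr(S\in\mathcal I)\ge\delta_S/\rho$ for all $S\in\mathcal H^+$.**

Consider the finite zero-sum game in which the maximizer picks a conflict-free $\mathcal I\subseteq\mathcal H^+$, the minimizer picks $S\in\mathcal H^+$, and the payoff is $\mathbf 1\{S\in\mathcal I\}-\delta_S/\rho$. Extend a mixed strategy $w$ of the minimizer by zero to $\mathcal H$. The best response to it earns
$$\alpha(w)-\frac1\rho\sum_S\delta_Sw_S\ge0,$$
by (1). The minimax theorem gives the required distribution.

Finally, let $\mu=\mathbb E[\mu_{\mathcal I}]$. Payoffs are positive, and at most one coalition of $\mathcal I$ contains a given agent. Therefore
$$R_i(\mu)\ge z_i\sum_{S\ni i}\Pr(S\in\mathcal I)\ge\frac{z_i}{\rho}.$$
By monotonicity, $g_S(\rho R(\mu))\le g_S(z)\le0$ for every $S\in\mathcal H$. ∎

## F. Proof of Theorem 4.5

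Fix a game, a coalition $S\in\mathcal H$, and a deviation $\mathcal A'$. Let $u=R(\mu)$ be the vector of self-play values, and let $y\in Y_S$ attain the minimum in $g_S(\rho u)\le0$. By the minimax theorem, there is $\lambda\in\Delta(S)$ such that
$$f(a_S,y)\le\rho\bar u\quad\text{for all }a_S\in A_S,$$
where $f=\sum_{i\in S}\lambda_iR_i$ and $\bar u=\sum_{i\in S}\lambda_iu_i$.

Fix $\epsilon>0$. Approximating each factor of $y$ gives a rational $y'\in Y_S$ with $f(a_S,y')\le\rho\bar u+\epsilon$ for all $a_S$. Consider the infinitely many blocks $\ell$ with $(S_\ell,y_\ell)=(S,y')$. Let $f_\ell$ be the average of $f(a^t)$ over such a block. We distinguish three events.

**Case 1: $\tau\le(\ell-1)!$.** This event is determined before the block begins. Throughout the block, the agents outside $S$ draw fresh samples and pass them only among themselves. At each time, conditionally on the past and on the coalition's randomness, $a^t_{-S}$ has law $y'$ and is independent of $a^t_S$. The conditional expectation of $f_\ell$ is thus at most $\rho\bar u+\epsilon$.

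**Case 2: $\tau>\ell!$.** Play follows the schedule, so $f_\ell$ is the average of $f(\sigma^t)$ over the block. This deterministic number tends to $\bar u\le\rho\bar u$ as $\ell\to\infty$.

**Case 3: $(\ell-1)!<\tau\le\ell!$.** Here $f_\ell\le M$. These events are disjoint for different $\ell$, so their probabilities tend to $0$.

It follows that $\mathbb E[f_\ell]\le\rho\bar u+\epsilon+o(1)$ along these blocks. The times before block $\ell$ form a fraction $1/\ell$ of the first $\ell!$ times. Hence
$$\sum_{i\in S}\lambda_iU_i(\mathcal A',\mathcal A)\le\liminf_{T\to\infty}\sum_{i\in S}\lambda_i\bar R_i^T\le\rho\sum_{i\in S}\lambda_iu_i+\epsilon.$$
Since $\lambda$ does not depend on $\epsilon$, we may let $\epsilon\to0$. Some $i\in S$ then satisfies $U_i(\mathcal A',\mathcal A)\le\rho u_i$. Thus R-FC is $\rho$-rational, and Theorem 3.1 gives $c^*=\rho$. ∎

## G. Proof of Theorem 5.1

By Theorem 4.5, it suffices to bound $\rho$. We use the facts that $w_S\le\alpha(w)$ for every $S$, and that every fractional packing satisfies
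$$\sum_{Q:\,Q\cap X\ne\emptyset}\delta_Q\le|X|\quad\text{for all }X\subseteq[N],\qquad\sum_Q\delta_Q|Q|\le N.\tag{9}$$

For a coalition $S$, let $D(S)$ be the set of agents outside a fixed largest component of $\Lambda-S$, with $D([N])=[N]$. Thus $S\subseteq D(S)$. Put $\varphi(k)=\max_{S\in\mathcal H_k}|D(S)|$.

**Lemma G.1.** *For every network and $1\le k\le N$,*
$$\rho(\mathcal H_k,\Lambda)\le4\varphi(k),\qquad\rho(\mathcal H_N,\Lambda)\le4\varphi(k)+N/k.$$

*Proof.* Fix $w$ and $\delta$, and write $\varphi=\varphi(k)$. If $S$ and $Q$ conflict, then $Q$ meets $D(S)$ or $S$ meets $D(Q)$. Mark each $S\in\mathcal H_k$ independently with probability $\delta_S/(2\varphi)$. Keep a marked $S$ if no other marked coalition meets $D(S)$. The kept coalitions are conflict-free.

By (9) and the union bound, a marked coalition is kept with probability at least $1/2$. Taking the expected weight of the kept family gives
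$$\sum_{|S|\le k}\delta_Sw_S\le4\varphi\,\alpha(w).$$
By (9), the larger coalitions have total $\delta$-mass at most $N/k$. They contribute at most $(N/k)\alpha(w)$. ∎

**Part 1.** The upper bound is Theorem 4.2. For the lower bound we use projective planes, as Bachrach et al. (2009) do. Let $q$ be the largest prime with $q^2+q+1\le N$. The prime number theorem gives $q=(1-o(1))\sqrt N$. Place a projective plane of order $q$ on $q^2+q+1$ of the agents. Its $q^2+q+1$ lines intersect pairwise, and each point lies on $q+1$ lines. Setting $\delta_S=1/(q+1)$ on the lines, (2) gives $\rho>q$.

**Part 2.** On the complete network, only intersecting coalitions conflict. We use the greedy rule of Lehmann et al. (2002). Repeatedly select a remaining $S$ that maximizes $w_S/\sqrt{|S|}$, and delete all remaining coalitions that meet it, including $S$. By the Cauchy–Schwarz inequality and (9), the coalitions $Q$ deleted at this step satisfy
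$$\sum_Q\delta_Qw_Q\le\frac{w_S}{\sqrt{|S|}}\Big(\sum_Q\delta_Q\Big)^{1/2}\Big(\sum_Q\delta_Q|Q|\Big)^{1/2}\le\sqrt N\,w_S.$$
The selected coalitions are disjoint, so summing over the steps gives $\rho\le\sqrt N$.

On a star, coalitions that avoid the center separate nothing, so the same argument applies to them. The coalitions that contain the center have total $\delta$-mass at most $1$.

**Part 3.** Suppose that $k\le N/4$ and $k<\kappa(N/4)^\theta$, and let $|S|\le k$. We claim that $\Lambda-S$ has a component with more than $N/2$ agents. Otherwise, some union $X$ of components has $N/4\le|X|\le N/2$: take a component of that size if one exists, and otherwise add components until the size first reaches $N/4$. All outside neighbors of $X$ lie in $S$, so $k\ge\kappa(N/4)^\theta$, a contradiction.

The union of the remaining components thus has fewer than $N/2$ agents and at most $k$ outside neighbors. Consequently,
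$$\varphi(k)\le k+(k/\kappa)^{1/\theta}.$$
For large $N$, the choice $k=\lceil N^{\theta/(1+\theta)}\rceil$ is admissible, and Lemma G.1 gives $\rho=O(N^{1/(1+\theta)})$. The choice $k=2$ gives $\rho(\mathcal H_2,\Lambda)=O(1)$.

**Part 4.** Bollobás & Leader (1991) proved that, for $X\subseteq[n]^d$ with $0<|X|\le n^d/2$, the number of edges leaving $X$ is at least
$$\min_{1\le r\le d}\ r\,|X|^{1-1/r}\,n^{d/r-1}.$$
Since $n^d\ge|X|$, every term is at least $|X|^{1-1/d}$. Degrees are at most $2d$, so the grid is $(1/(2d),\,1-1/d)$-expanding. Part 3 gives the upper bound.

For the lower bound, put
$$b=\lceil n^{d/(2d-1)}\rceil,\qquad B=\lfloor n/(3b)\rfloor^d.$$
Since $b^{2d-1}\ge n^d$, we have $Bb\le b^d$. Since $b=o(n)$, for large $n$ we also have $B\ge2$ and
$$Bb=\Theta(n^db^{1-d})=\Theta(N^{d/(2d-1)}).$$

Place $B$ disjoint cubes of side $3b$ in the grid. The *center* of a cube is its middle subcube of side $b$. For $1\le j\le b$, the $j$th *shell* of the cube is the set of points at $\ell_\infty$-distance exactly $j$ from its center. There are $Bb$ disjoint shells in all. Each center has $b^d\ge Bb$ points, so in every center we can reserve a different point for each of the $Bb$ shells. For each shell, form the coalition consisting of the shell and its $B$ reserved points. These $Bb$ coalitions are disjoint.

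Let $S$ and $Q$ be two of them. Coalition $Q$ has a point in the center enclosed by the shell of $S$, and a point in the center of another cube. Along a path between these points, the $\ell_\infty$-distance from the first center starts at $0$, ends above $b$, and changes by at most one per step. The path therefore meets the shell of $S$, so $S$ separates $Q$. Applying (2) with $\delta_S=1$ on these coalitions gives $\rho\ge Bb$. ∎

## H. Proof of Theorem 5.2

**Part 1.** Deleting at most $k$ agents leaves the network connected, so only intersecting coalitions conflict. Füredi et al. (1993) proved that, in a $k$-uniform hypergraph with nonnegative edge weights, every fractional matching has weight at most $k-1+1/k$ times the maximum weight of a matching. Pad each coalition to size $k$ with new points that belong to no other coalition. This changes neither the disjoint families nor the fractional packings. Hence $\rho\le k-1+1/k$.

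For equality, take the lines of a projective plane of order $k-1$, or the three pairs in a set of three agents if $k=2$. These $k^2-k+1$ coalitions intersect pairwise, and each agent lies in at most $k$ of them. Apply (2) with $\delta_S=1/k$.

**Part 2.** Number the agents around the ring and let $m=\lfloor N/2\rfloor$. The pairs $\{i,i+m\}$ with $1\le i\le m$ are disjoint. If $i<j\le m$, then $i<j<i+m<j+m\le N$, so $\{i,i+m\}$ separates $\{j,j+m\}$. By (2), $\rho\ge m$.

Both parts now follow from Theorem 4.5. ∎
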